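# Unified Optimization Attains the Local Asymptotic Minimax Regret of Bayesian Experimental Design in Smooth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the expected information gain (EIG) can be optimized from $T$ independent runs of a reparameterized simulator whose random inputs have unknown law. For regular models with a nondegenerate interior optimum, we prove a local asymptotic minimax lower bound on the regret of every procedure, with an explicit constant. The unified approach of Foster et al. (2020) attains this constant in two settings. Averaged stochastic gradient ascent does so, with any number of contrastive samples, if a regular variational family contains the posterior and the iterates converge to the optimum. Exact joint maximization over growing polynomial networks does so for smooth positive densities on a cube. The reason is a cancellation of noise that natural refinements destroy. In a two-parameter regression, substituting the exact posterior or a lower-variance network gradient multiplies the asymptotic regret by a factor exponential in the EIG. In the same model, ascent along a continuous design path needs exponentially many network updates, if the number of contrastive samples is fixed and the network does not take the design as input.

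## 1 INTRODUCTION

Many experiments are planned on a computer before they are run. In Bayesian optimal experimental design (BOED), one simulates a latent variable $\theta$ and an outcome $y$ under a design $\xi$, and seeks the design maximizing the expected information gain

$$I(\xi)=\mathbb E\left[\log\frac{p(\theta|y,\xi)}{p(\theta)}\right].$$

The posterior in this formula is rarely available. Foster et al. (2020) replace it by an inference network, and train the network and the design together by stochastic gradient ascent (SGA) on a lower bound.

This appears to leave room for improvement. The network is always imperfect during training, and its errors enter the design gradient. Later methods target the EIG gradient directly (Goda et al., 2022; Ao and Li, 2024; Phillips et al., 2026). Unbiased gradients give regret $O(1/T)$ on smooth, strongly concave problems. This rate cannot tell us which method makes the best use of its simulations, because the hidden constants can differ by factors exponential in the EIG.

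We identify the best constant. For regular models with a nondegenerate interior optimum, every procedure has local asymptotic minimax regret at least

$$\frac{\operatorname{tr}(H^{-1}V)}{2T}.$$

Here $H$ is the curvature of the EIG, and $V$ is the covariance of the design derivative of the log ratio above along one simulator run.

Unified optimization attains this bound. We prove this for convergent averaged SGA when a regular family contains the posterior. We also prove it for the exact joint maximizer over a growing family, when the model has a smooth positive density on a cube. The design gradient may be very noisy, but the network gradient from the same simulation cancels the excess noise exactly.

We then find where the approach can be improved. The matrix that measures the cancelled noise also forces the joint problem to be ill-conditioned. An exactly solvable regression shows both effects: joint ascent is asymptotically optimal in simulations, but exponentially slow to move the design.

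## 2 BACKGROUND

### 2.1 Designing experiments by simulation

A reparameterized simulator draws a *seed* $\omega\sim P$ and returns $\theta=\theta(\omega)$ and $y_\xi=y(\xi,\omega)$. Designs lie in a compact convex set $\Xi\subset\mathbb R^D$. We write

$$\iota_\xi(\omega)=\log\frac{p(\theta|y_\xi,\xi)}{p(\theta)},\qquad I(\xi)=\mathbb E[\iota_\xi],\qquad r(\xi)=\sup_\Xi I-I(\xi),$$

and call $r$ the *regret*.

A *procedure* maps $T$ independent seeds, and possibly further independent randomness, to a design $\hat\xi_T$. It may evaluate and differentiate the simulator on these seeds at any number of designs. This covers two-stage methods, stochastic gradients and sample average approximation (Huan and Marzouk, 2014). The law $P$ is treated as unknown, so our lower bound does not restrict quadrature against a known $P$.

### 2.2 The unified approach

Given a network $q_\phi(\theta|y)$, set $\theta_0=\theta$ and draw $\theta_1,\dots,\theta_L\sim q_\phi(\cdot|y_\xi)$ by reparameterization. With $z=(\xi,\phi)$, the adaptive contrastive estimation (ACE) bound is $\mathcal L(z)=\mathbb E[g(z)]$, where

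$$g=\iota_\xi-\log\bar w,\qquad w_\ell=\frac{p(\theta_\ell|y_\xi,\xi)}{q_\phi(\theta_\ell|y_\xi)}.\tag{1}$$

A bar denotes the average over $\ell=0,\dots,L$. The marginal likelihood cancels in (1), so $g$ is computable. The case $L=0$ is the Barber–Agakov (BA) bound (Barber and Agakov, 2003).

Foster et al. (2020, Theorem 1) show that the *gap* $\Delta=I-\mathcal L$ is nonnegative and vanishes when the network equals the posterior. We study their joint ascent with iterate averaging:

$$z_{t+1}=\Pi_{\mathcal Z}\big(z_t+\eta_t\nabla g_t(z_t)\big),\qquad \hat\xi_T=\frac1T\sum_{t=1}^T\xi_t.\tag{2}$$

Each $g_t$ uses a fresh seed and fresh contrastive samples. The steps are $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $\frac12<\alpha<1$. The map $\Pi_{\mathcal Z}$ projects onto a closed convex set with the optimum in its interior.

### 2.3 Other gradients and optimality theory

Foster et al. (2019) give convergence rates for variational estimation at a fixed design. Goda et al. (2022) estimate $\nabla_\xi\iota_\xi$ without bias by multilevel Monte Carlo, and Ao and Li (2024) do so with posterior samples. Phillips et al. (2026) learn the scores of the marginal likelihood. We know of no earlier sharp lower bound on the regret of these methods.

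Duchi and Ruan (2021) develop local asymptotic minimax theory for objectives that are linear in $P$, whereas the EIG is nonlinear in $P$. Like them, we use the Hájek–Le Cam theorem and the averaging argument of Polyak and Juditsky (1992).

Our mechanisms have precedents in statistics. Newey (1994) shows that profiling out a nuisance function needs no first-order correction. Henmi and Eguchi (2004) explain how estimating a nuisance parameter can beat knowing it. Our conditioning bound parallels the missing-information rate of EM (Dempster et al., 1977).

## 3 LIMITS OF GRADIENT-BASED BOED

All proofs for this section are in Appendix A.

### 3.1 A lower bound for every procedure

**Assumption A.**

1. $I$ is continuous, with a unique maximizer $\xi^*$ in the interior of $\Xi$. It is $C^2$ near $\xi^*$, and $H=-\nabla^2I(\xi^*)\succ0$.
2. The map $\xi\mapsto\iota_\xi$ is differentiable at $\xi^*$ in $L^2(P)$, with derivative $\psi$. We set $V=\operatorname{Cov}(\psi)$.
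3. For every bounded $b(\omega)$, the signed measure $\mathbb E[b\,\mathbf 1\{(\theta,y_\xi)\in\cdot\}]$ is continuous at $\xi^*$ in total variation.

The last condition holds when $\omega=(\theta,\epsilon)$ and $y_\xi=f(\theta,\xi)+\sigma\epsilon$, if $f$ is continuous in $\xi$ and the independent noise $\epsilon$ has a density. This follows from continuity of translation in $L^1$.

A procedure could guess $\xi^*$ for a single $P$, so we also test it on nearby laws. Take a bounded vector function $b$ with $\mathbb E[b]=0$ and $\mathbb E[bb^\top]=\mathrm{Id}$. For small $u$, let $dP_u=(1+u^\top b)\,dP$, with EIG $I_u$ and regret $r_u$. The local asymptotic risk of a procedure is

$$\mathcal R=\sup_{b}\ \sup_{a,K<\infty}\ \liminf_{T\to\infty}\ \sup_{|u|\le K/\sqrt T}\ \mathbb E_{P_u}\big[\min\{a,\,T\,r_u(\hat\xi_T)\}\big].$$

The cap $a$ only strengthens a lower bound.

**Theorem 1.** *Under Assumption A, every procedure has $\mathcal R\ge\frac12\operatorname{tr}(H^{-1}V)$. Equality holds for every procedure that satisfies*

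$$\sqrt T(\hat\xi_T-\xi^*)=H^{-1}\frac1{\sqrt T}\sum_{t=1}^T\psi(\omega_t)+o_P(1).\tag{3}$$

The lower bound adapts to partial knowledge of the model. If the prior is held fixed, it holds with $\mathbb E[\operatorname{Cov}(\psi|\theta)]$ in place of $V$. If the likelihood is held fixed, it holds with $\operatorname{Cov}(\mathbb E[\psi|\theta])$.

### 3.2 Unified optimization attains the bound

We begin with a family that makes the variational bound tight.

**Assumption B.**

1. There is a $C^1$ map $\phi(\xi)$ near $\xi^*$ with $q_{\phi(\xi)}(\theta|y)=p(\theta|y,\xi)$. We write $\phi^*=\phi(\xi^*)$ and $z^*=(\xi^*,\phi^*)$.
2. At $z^*$, the score $\nu=\nabla_\phi\log q_\phi(\theta|y)$ satisfies $\mathbb E[\nu|y]=0$ and $F=\mathbb E[\nu\nu^\top]\succ0$. Also $\mathbb E\,\mathrm{KL}(q_{\phi^*}\|q_{\phi^*+v})=\frac12v^\top Fv+o(|v|^2)$.
3. The densities are positive, and they and the sampling maps are $C^1$. Near $z^*$, $g$ is $C^3$, and its derivatives up to order three are dominated by a square-integrable variable.

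**Theorem 2.** *Let Assumptions A and B hold, and fix $L\ge0$. Suppose the iterates (2) converge to $z^*$ almost surely, as they do whenever $\mathcal Z$ is a small enough neighbourhood of $z^*$. Then (3) holds, so $\mathcal R=\frac12\operatorname{tr}(H^{-1}V)$.*

The constant does not depend on $L$ or on the number of network parameters. For $L=0$ the algorithm evaluates no model density. For $L\ge1$ it is understood to keep using the densities of $P$ when the seeds come from $P_u$.

To see the cancellation, define at $\xi^*$

$$s=\nabla_\xi\log p(\theta|y,\xi)\quad(\theta,y\text{ held fixed}),\qquad G=\mathbb E[ss^\top].$$

Let $s_\ell$ and $\nu_\ell$ be the scores at $\theta_\ell$, and let $\Phi$ be the Jacobian of $\phi(\xi)$ at $\xi^*$. Then $s=\Phi^\top\nu$. At $z^*$ the two stochastic gradients are

$$\nabla_\xi g=\psi-\bar s,\qquad\nabla_\phi g=\bar\nu.\tag{4}$$

We show that the averaged design responds only to the combination $\nabla_\xi g+\Phi^\top\nabla_\phi g$. This equals $\psi$ sample by sample.

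An exact family is unnecessary if the network grows. Let $\mathcal Q_k$ consist of the networks $q(\theta|y)\propto\exp h(\theta,y)$, where $h$ is a polynomial of degree at most $k$ in each variable.

**Theorem 3.** *Let Assumption A hold. Suppose that $(\theta,y_\xi)\in[0,1]^d$ has a density that is positive and $C^\infty$ on $[0,1]^d\times\Xi$, and that $y(\xi,\omega)$ has two uniformly bounded derivatives in $\xi$. Take $k=\lceil T^c\rceil$ for a small enough $c=c(d)>0$. If $(\hat\xi_T,\hat q)$ maximizes the empirical BA objective*

$$\frac1T\sum_{t=1}^T\log q\big(\theta(\omega_t)\,\big|\,y(\xi,\omega_t)\big)$$

*over $\Xi\times\mathcal Q_k$, then (3) holds, so $\mathcal R=\frac12\operatorname{tr}(H^{-1}V)$.*

This procedure needs no model density and no starting point near the optimum.

### 3.3 Better gradients can give worse designs

Call a gradient estimator $\gamma(z)$ *stable* if, near the optimum, it is unbiased and square-integrable, and $\mathbb E|\gamma(z)-\gamma(z^*)|^2=O(|z-z^*|^2)$. Put $C=\mathbb E[\psi s^\top]$.

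**Theorem 4.** *Let Assumptions A and B hold. Run averaged SGA with one of the estimators below. Assume that it is stable and that the iterates converge almost surely to the optimum. Then, under $P$, the limit law of $T\,r(\hat\xi_T)$ has mean $\frac12\operatorname{tr}(H^{-1}\Sigma)$, with $\Sigma$ as follows.*

1. *Replacing $\nabla_\phi g$ by the doubly reparameterized gradient (Tucker et al., 2019; Foster et al., 2020, Appendix A.1) gives*
$$\Sigma=V+\frac{L}{(L+1)^2}\,G.$$
2. *Resetting the network to the exact posterior at each step, and then updating $\xi$ by the partial gradient $\nabla_\xi g$, gives*
$$\Sigma=V+\frac{G-C-C^\top}{L+1}.$$
3. *Updating $\xi$ by any $\gamma$ with $\mathbb E[\gamma|\omega]=\nabla_\xi\iota_\xi$, as in Goda et al. (2022) or in Ao and Li (2024) with exact posterior samples, gives*
$$\Sigma=V+\mathbb E[\operatorname{Cov}(\gamma(\xi^*)|\omega)].$$

Double reparameterization divides the covariance of the network gradient at $z^*$ by $L+1$. Yet it strictly increases the regret constant whenever $L\ge1$ and $G\ne0$. The noise that it removes was cancelling noise in the design gradient.

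The constant in part 2 can lie on either side of the minimax constant, since that method is given the posterior of $P$. We next show why it tends to be far larger in informative experiments.

### 3.4 Low noise

Take a scalar design, $\omega=(\theta,\epsilon)$, and $y_\xi=f(\theta,\xi)+\sigma\epsilon$ with independent $\epsilon\sim N(0,\mathrm{Id}_n)$. Suppose the prior has a positive $C^1$ density on an open set and $f$ is $C^1$. Write $\dot f=\partial_\xi f$, and suppose $\sup_\xi|\dot f|$ is square-integrable.

**Theorem 5.** *In this model, define $V$ and $G$ at any fixed design.*

1. *If $|\dot f(\theta)-\dot f(\theta')|\le\kappa|f(\theta)-f(\theta')|$ for all $\theta,\theta'$, then $V\le4\kappa^2n(n+2)$ for every $\sigma>0$.*
2. *If $(\partial_\theta f)^\top\dot f$ is not almost surely zero, there is $c>0$ with $G\ge c/\sigma^2$ for all $\sigma\le1$.*

When both conditions hold, the unavoidable variance stays bounded as $\sigma\to0$, while the cancelled variance diverges.

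### 3.5 The price in steps

**Theorem 6.** *Let Assumptions A and B hold, and put $\lambda=\lambda_{\max}(H^{-1}G)/(L+1)$. Consider the exact update $z\mapsto z+\Gamma\nabla\mathcal L(z)$ with any block-diagonal $\Gamma=\operatorname{diag}(\Gamma_\xi,\Gamma_\phi)\succ0$. Its Jacobian at $z^*$ has spectral radius at least $1-1/(1+2\lambda)$.*

The number $\lambda$ does not involve the network. No choice of its parameterization, and no fixed separate preconditioning of the two blocks, removes this slow mode.

## 4 AN EXACTLY SOLVABLE REGRESSION

We consider two linear measurements with unit-norm rows. Let $\theta,\epsilon\sim N(0,\mathrm{Id}_2)$ be independent, let $0<\sigma\le1$, and for $\xi\in[-\pi/4,\pi/4]$ set

$$y_1=\theta_1+\sigma\epsilon_1,\qquad y_2=\theta_1\sin\xi+\theta_2\cos\xi+\sigma\epsilon_2.\tag{5}$$

Subscripts on $\theta$ denote coordinates in this model. The optimal design is $\xi^*=0$, with EIG $I^*=\log(1+\sigma^{-2})$. The Gaussian networks $N(Wy,S)$ contain the posterior, and Assumptions A and B hold. Appendix B contains the calculations and proofs for this section.

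### 4.1 Simulations

| Method | $\operatorname{tr}(H^{-1}\Sigma)$ |
|---|---|
| Lower bound ($\Sigma=V$) | $\sigma^2$ |
| **Unified SGA, any $L$** | $\sigma^2$ |
| Ao and Li (2024), $M$ exact posterior samples | $\sigma^2+(2+\sigma^2)/M$ |
| Static-design gradient of Phillips et al. (2026), exact score | $\sigma^2+1$ |
| ACE with the exact posterior | $\sigma^2+(\sigma^{-2}+1-\sigma^2)/(L+1)$ |
| Unified SGA with double reparameterization | $\sigma^2+(\sigma^{-2}+1+\sigma^2)L/(L+1)^2$ |

*Table 1: Twice the mean of the limit law of $T\,r(\hat\xi_T)$ for convergent averaged SGA in model (5), with the minimax value for comparison.*

Fix $M$ and $L\ge1$, and let $\sigma\to0$. The third and fourth rows exceed the optimum by a factor of order $e^{I^*}$. The last two exceed it by a factor of order $e^{2I^*}$. The loss in the fourth row comes from dropping a mean-zero score term. Restoring that term, with exact scores, gives $\psi$.

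### 4.2 Steps

Here $\lambda\ge e^{I^*}/(L+1)$, so Theorem 6 gives a slow local mode. There is also a global obstruction, which applies to every conditional density $q(\theta|y)$.

**Theorem 7.** *In model (5), let $J\subset\Xi$ be an interval.*

1. *If one network $q(\theta|y)$ has ACE gap at most $\delta$ throughout $J$, then $|J|\le24e^\delta(L+1)\sigma$.*
2. *If $|J|\le(L+1)\sigma$, some network has gap at most $1$ throughout $J$.*
3. *Let $0<\beta<1$ and $T-1\ge1728/\beta$. With probability at least $1-\beta$, the joint maximizer of the empirical BA objective over designs and Gaussian networks has regret at most $1728\,\sigma^2/(\beta(T-1))$.*

Consider a run that starts at $\xi=\pi/4$ with gap at most $\delta$. Suppose it alternates arbitrary network updates with continuous moves of the design, and never lets the bound fall below its initial value. Since $I$ varies by at most $\frac12\log2$, the gap stays at most $\delta+\frac12\log2$. By part 1, reaching $\xi=\pi/8$ takes at least

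$$\frac{e^{-\delta}}{87\,(L+1)\,\sigma}$$

networks, which is of order $e^{I^*/2}/(L+1)$ for fixed $\delta$. Part 3 shows that this cost is not statistical: a number of seeds independent of $\sigma$ already determines a near-optimal design.

## 5 CONCLUSIONS

Under the stated conditions, no procedure improves on the local asymptotic regret of unified optimization, even by a constant factor. Extra contrastive samples do not lower that regret, and changing one of the two gradients in isolation can raise it without bound. When the family contains the posterior, this supports computing both gradients from one realization of the bound and averaging the designs. What can be improved is the number of steps, which may be exponential in the EIG even when few simulations are needed.

## A LIMITS OF GRADIENT-BASED BOED

### A.1 Proof of Theorem 1

**Expanding the EIG.** Under $P_u$, any statistic $X$ has density $1+u^\top\mathbb E[b|X]$ relative to its law under $P$. Let $b_1,b_2,b_3$ be the conditional expectations of $b$ given $(\theta,y_\xi)$, $y_\xi$ and $\theta$. The log ratio defining $I_u$ is then

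$$\iota_\xi+\log(1+u^\top b_1)-\log(1+u^\top b_2)-\log(1+u^\top b_3).$$

Take its expectation under $P_u$ and use $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$. Uniformly in $\xi$,

$$I_u(\xi)=I(\xi)+u^\top\mathbb E[b\,\iota_\xi]+\tfrac12u^\top M(\xi)u+O(|u|^3),\tag{6}$$

where $M=\mathbb E[b_1b_1^\top-b_2b_2^\top-b_3b_3^\top]$ is bounded.

The quadratic term has the same order as the regret, so we need $M$ to be continuous at $\xi^*$. We have

$$\mathbb E(u^\top b_1)^2=\sup_{\|\varphi\|_\infty\le\|u^\top b\|_\infty}\mathbb E\big[2(u^\top b)\,\varphi(\theta,y_\xi)-\varphi(\theta,y_\xi)^2\big].$$

By Assumption A3, applied to $u^\top b$ and to $1$, the expectations on the right are equicontinuous at $\xi^*$. The same argument handles $b_2$, and $b_3$ does not depend on $\xi$.

**Localizing the regret.** Put $u=h/\sqrt T$ with $|h|\le K$, and let $x=\sqrt T(\xi-\xi^*)$ and $B=\mathbb E[\psi b^\top]$. By (6), uniformly in $h$ and in bounded $x$,

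$$T\{I_u(\xi)-I_u(\xi^*)\}\to-\tfrac12x^\top Hx+x^\top Bh.\tag{7}$$

To control large $x$, note that $\mathbb E e^{-\iota_\xi}\le1$ gives $\mathbb E|\iota_\xi|\le I(\xi)+2$. With Assumption A2, this yields $|\mathbb E[b(\iota_\xi-\iota_{\xi^*})]|\le c_2|\xi-\xi^*|$ on all of $\Xi$. Assumption A1 and compactness give $r(\xi)\ge c_1|\xi-\xi^*|^2$. The left side of (7) is therefore at most $-c_1|x|^2+c_2K|x|+O(K^2)$.

Define the loss $\rho_a(x)=\min\{a,\frac12x^\top Hx\}$. Completing the square in (7) now gives

$$\sup_{|h|\le K,\ \xi\in\Xi}\big|\min\{a,T\,r_u(\xi)\}-\rho_a(x-H^{-1}Bh)\big|\to0.\tag{8}$$

**The lower bound.** The family $P_u$ is differentiable in quadratic mean at $0$, with score $b$ and identity Fisher information. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to any bowl-shaped loss and any estimators of $\xi^*+H^{-1}Bu$. It gives

$$\sup_K\liminf_T\sup_{|h|\le K}\mathbb E_{P_u}\,\rho_a\big(\sqrt T(\hat\xi_T-\xi^*)-H^{-1}Bh\big)\ge\mathbb E\,\rho_a\big(N(0,H^{-1}BB^\top H^{-1})\big).$$

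Randomized procedures are covered by adjoining independent noise to each seed. Using (8) and letting $a\to\infty$ gives $\mathcal R\ge\frac12\operatorname{tr}(H^{-1}BB^\top)$.

We have $\mathbb E\psi=\nabla I(\xi^*)=0$, and $BB^\top$ is the covariance of the projection of $\psi$ onto the span of $b$. Bounded functions are dense among centred $L^2$ functions, so $BB^\top$ can be made arbitrarily close to $V$.

Requiring $\mathbb E[b|\theta]=0$ fixes the prior, and requiring $b=b(\theta)$ fixes the likelihood. Bounded functions are dense in both subspaces, which gives the two variants.

**Equality.** Suppose (3) holds and $h_T\to h$. By Le Cam's third lemma, under $P_{h_T/\sqrt T}$,

$$\sqrt T(\hat\xi_T-\xi^*)-H^{-1}Bh_T\Rightarrow N(0,H^{-1}VH^{-1}).$$

The loss $\rho_a$ is bounded and continuous, so its expectation converges uniformly over $|h|\le K$. Now (8) gives $\mathcal R=\frac12\operatorname{tr}(H^{-1}V)$. ∎

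### A.2 Curvature and averaging

**Lemma 8.** *Under Assumptions A and B, $\nabla\mathcal L(z^*)=0$, and $A=-\nabla^2\mathcal L(z^*)$ has quadratic form*

$$(x,v)\mapsto x^\top Hx+\frac{(v-\Phi x)^\top F(v-\Phi x)}{L+1}.\tag{9}$$

*Hence $A\succ0$, and the design block of $A^{-1}(\gamma_\xi,\gamma_\phi)$ is $H^{-1}(\gamma_\xi+\Phi^\top\gamma_\phi)$.*

*Proof.* The gap $\Delta$ is nonnegative and vanishes on the graph of $\phi(\xi)$, so its gradient vanishes there. Its Hessian at $z^*$ therefore annihilates every vector $(x,\Phi x)$. It remains to find the $\phi\phi$ block.

Fix $\xi^*$, let $\phi=\phi^*+tv$, and put $\chi(w)=w\log w-w+1\ge0$. By symmetry in the labels $\ell$,

$$\Delta=\mathbb E_y\int\chi(\bar w)\prod_{\ell=0}^Lq_\phi(\theta_\ell|y)\,d\theta_{0:L}.$$

After division by $t^2$, the integrand converges pointwise to $\frac12(v^\top\bar\nu)^2\prod_\ell q_{\phi^*}(\theta_\ell|y)$ as $t\to0$.

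By convexity, replacing $\chi(\bar w)$ with the average of the $\chi(w_\ell)$ gives a majorant. Its integral divided by $t^2$ is $t^{-2}\,\mathbb E\,\mathrm{KL}(q_{\phi^*}\|q_\phi)$. By Assumption B2 this tends to $\frac12v^\top Fv$, the integral of its pointwise limit. Generalized dominated convergence gives

$$\Delta/t^2\to\tfrac12\mathbb E(v^\top\bar\nu)^2=\frac{v^\top Fv}{2(L+1)}.$$

This proves (9). The last claim follows from $(\mathrm{Id},\Phi^\top)A=(H,0)$. ∎

The next lemma is a localized form of the result of Polyak and Juditsky (1992).

**Lemma 9.** *Let an objective be $C^3$ near a stationary point $z^*$, with Hessian $-A\prec0$ there. Run (2) with independent copies $\gamma_t$ of a stable gradient estimator. If $z_t\to z^*$ almost surely, then*

$$\frac1{\sqrt T}\sum_{t\le T}(z_t-z^*)=A^{-1}\frac1{\sqrt T}\sum_{t\le T}\gamma_t(z^*)+o_P(1).$$

*Almost sure convergence holds if $\mathcal Z$ is a small enough neighbourhood of $z^*$.*

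*Proof.* Choose a ball $\mathcal Z_0$ about $z^*$ on which the objective is $\mu$-strongly concave and the stability bounds hold. Put $d_t=z_t-z^*$. When $z_t\in\mathcal Z_0$,

$$\mathbb E\big[|d_{t+1}|^2\,\big|\,\text{past}\big]\le(1-2\mu\eta_t)|d_t|^2+O(\eta_t^2).\tag{10}$$

Fix $t_0$, and let $\mathbf 1_t$ indicate that $z_{t_0},\dots,z_t\in\mathcal Z_0$. Since $\eta_{t+1}/\eta_t=1-o(\eta_t)$, induction in (10) gives $\mathbb E[\mathbf 1_t|d_t|^2]=O(\eta_t)$.

If $\mathcal Z\subset\mathcal Z_0$, then (10) and supermartingale convergence show that $|d_t|^2$ converges almost surely. The moment bound forces the limit to be zero, which proves the last claim.

For the expansion, shrink $\mathcal Z_0$ into the interior of $\mathcal Z$. The event that $\mathbf 1_t=1$ for all $t\ge t_0$ has probability tending to one as $t_0\to\infty$. On this event the projection is inactive from $t_0$ onwards, so

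$$Ad_t=\gamma_t(z^*)+m_t+O(|d_t|^2)+\frac{d_t-d_{t+1}}{\eta_t}.$$

Here $m_t$ is $\gamma_t(z_t)-\gamma_t(z^*)$ minus its conditional mean. Sum over $t_0\le t\le T$. The three error terms are bounded as follows.

- The martingale $\sum\mathbf 1_tm_t$ has second moment $O(T^{1-\alpha})$.
- The sum $\sum\mathbf 1_t|d_t|^2$ has mean $O(T^{1-\alpha})$.
- By summation by parts, the expected norm of the last sum on our event is $O\big(T^{\alpha/2}+\sum_{t\le T}t^{-\alpha/2}t^{\alpha-1}\big)=O(T^{\alpha/2})$.

All three are $o_P(\sqrt T)$. ∎

### A.3 Proofs of Theorems 2 and 4

At $z^*$, the ratio $p(\theta|y,\xi)/q_\phi(\theta|y)$ equals one for all $(\theta,y)$. Its derivatives through $\theta_\ell$ and $y_\xi$ therefore vanish, and differentiating (1) gives (4).

Assumption B3 makes $\nabla g$ stable. By Lemmas 8 and 9, each step contributes the term

$$H^{-1}(\psi-\bar s+\Phi^\top\bar\nu)=H^{-1}\psi$$

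to the expansion of $\hat\xi_T$. This is (3), and Theorem 2 follows from Theorem 1.

For Theorem 4, the same lemmas give (3) with $\psi$ replaced by another centred vector, of covariance $\Sigma$. The central limit theorem and a Taylor expansion of $r$ then give the stated mean. It remains to identify that vector. We use that, given $\omega$, the scores $s_1,\dots,s_L$ are independent and centred.

For part 1, put $\tilde w_\ell=w_\ell/\sum_mw_m$. The doubly reparameterized gradient is

$$\tilde w_0\nabla_\phi\log q_\phi(\theta_0|y)-\sum_{\ell=1}^L\tilde w_\ell^2\,(\partial_\phi\theta_\ell)^\top\nabla_{\theta_\ell}\log w_\ell.$$

At $z^*$ it equals $\nu_0/(L+1)$. The vector is therefore

$$\psi-\bar s+\frac{s_0}{L+1}=\psi-\frac1{L+1}\sum_{\ell=1}^Ls_\ell,$$

which has covariance $V+LG/(L+1)^2$.

For parts 2 and 3, apply Lemma 9 to $I$ itself. The vectors are $\psi-\bar s$ and $\gamma(\xi^*)$. The first covariance follows from $\operatorname{Cov}(\bar s)=G/(L+1)$ and $\mathbb E[\psi\bar s^\top]=C/(L+1)$. The second follows by conditioning on $\omega$. ∎

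### A.4 Proof of Theorem 3

The networks are conditional versions of the exponential families of Barron and Sheu (1991). Functions of $y$ alone do not affect $q$. We may therefore take $h$ in the span of a vector $e(\theta,y)$ of orthonormal tensor Legendre polynomials with $\int e\,d\theta=0$. The length, supremum norm and Lipschitz constant of $e$ are at most polynomial in $k$.

Write $\mathbb P_T$ for the average over seeds. We use $\tilde O(\cdot)$ for bounds in probability that are uniform in $\xi$ and hide a power of $k$ depending only on $d$. We choose $c$ so that each of the finitely many hidden factors is $O(T^{1/10})$.

**Separating the network.** By Jackson's theorem, $\log p(\theta|y,\xi)$ is within $O(k^{-m})$ of a polynomial $h_\xi$ of the allowed degree, uniformly and for every $m$. This error is $o(1/T)$.

Write the network's polynomial as $h_\xi+v^\top e$. Up to a term free of $(\xi,v)$, the objective is

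$$\mathbb P_T\iota_\xi+K_\xi(v)+o(1/T),\qquad K_\xi(v)=\mathbb P_T\Big[v^\top e-\log\mathbb E\big(\exp(v^\top e)\,\big|\,y_\xi\big)\Big],$$

uniformly in $(\xi,v)$. The function $K_\xi$ is concave, vanishes at $0$, and has third derivatives $\tilde O(1)$. Its gradient at $0$ is the centred average

$$Z_\xi=\mathbb P_T[e-\mathbb E(e|y_\xi)].$$

Its Hessian at $0$ is $-\hat F_\xi$, where $\hat F_\xi=\mathbb P_T\operatorname{Cov}(e|y_\xi)$. Let $c_0>0$ be the minimum of the joint density. Since $\int e\,d\theta=0$, orthonormality gives $F_\xi:=\mathbb E\hat F_\xi\succeq c_0\,\mathrm{Id}$.

**Maximizing over the network.** The summands of $Z_\xi$, $\hat F_\xi$ and $\mathbb P_T\nabla\iota_\xi$ are bounded and Lipschitz in $\xi$, with deterministic constants $\tilde O(1)$. Hoeffding's inequality on a grid of mesh $1/T$ gives

$$|Z_\xi|+\|\hat F_\xi-F_\xi\|+|\mathbb P_T\nabla\iota_\xi-\nabla I(\xi)|=\tilde O(T^{-1/2}).\tag{11}$$

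With probability tending to one, every $K_\xi$ is thus $(c_0/2)$-strongly concave on $|v|\le T^{-1/3}$. By concavity, its global maximizer satisfies $|v|\le4|Z_\xi|/c_0$. Taylor expansion on that ball gives

$$N(\xi):=\max_vK_\xi(v)=\tfrac12Z_\xi^\top F_\xi^{-1}Z_\xi+\tilde O(T^{-3/2})=\tilde O(T^{-1}).\tag{12}$$

**Maximizing over the design.** The design $\hat\xi_T$ maximizes $\mathbb P_T\iota_\xi+N(\xi)$ up to $o(1/T)$. Quadratic growth of $r$, together with (11) and (12), gives $|\hat\xi_T-\xi^*|=\tilde O(T^{-1/2})$. The same bound holds for the maximizer of $\mathbb P_T\iota_\xi$.

The overfitting term $N$ may be much larger than $1/T$, but it is nearly constant on the ball $|\xi-\xi^*|\le T^{-1/3}$. There, the summands of $Z_\xi-Z_{\xi^*}$ are centred and bounded by $\tilde O(T^{-1/3})$. The same grid argument gives $Z_\xi-Z_{\xi^*}=\tilde O(T^{-5/6})$. Also $F_\xi-F_{\xi^*}=\tilde O(T^{-1/3})$. By (12),

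$$N(\xi)-N(\xi^*)=\tilde O(T^{-4/3})=o_P(1/T).$$

Hence $\hat\xi_T$ is consistent and maximizes $\mathbb P_T\iota_\xi$ up to $o_P(1/T)$. The criterion $\iota_\xi$ is differentiable and uniformly Lipschitz, and its mean has Hessian $-H\prec0$ at the maximum. These are the hypotheses of van der Vaart (1998, Theorem 5.23), whose conclusion is (3). ∎

### A.5 Proof of Theorem 5

For part 1, draw $\theta'$ from the posterior, independently of $\theta$ given $y$, and put $\epsilon'=(y-f(\theta'))/\sigma$. Since $(\theta',y)$ has the law of $(\theta,y)$, the vector $\epsilon'$ is standard normal. We have

$$\iota_\xi=-\tfrac12|\epsilon|^2-\log\int\exp\Big(-\tfrac12\big|\epsilon+\tfrac{f(\theta,\xi)-f(\vartheta,\xi)}{\sigma}\big|^2\Big)p(\vartheta)\,d\vartheta.$$

The Gaussian kernel has bounded gradient, so we may differentiate under the integral. This gives the posterior representation used by Ao and Li (2024):

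$$\psi=\sigma^{-1}\,\mathbb E\big[\epsilon'^\top(\dot f(\theta)-\dot f(\theta'))\,\big|\,\omega\big].$$

Now $|f(\theta)-f(\theta')|=\sigma|\epsilon-\epsilon'|$. The Jensen, Cauchy–Schwarz and Minkowski inequalities give

$$V\le\kappa^2\,\mathbb E\big[|\epsilon'|^2|\epsilon-\epsilon'|^2\big]\le4\kappa^2\,\mathbb E|\epsilon|^4=4\kappa^2n(n+2).$$

For part 2, we use the integration by parts behind the van Trees inequality. Choose a compactly supported $C^1$ vector field $v(\theta)$ with $m=\mathbb E[\dot f^\top(\partial_\theta f)v]\ne0$. Set

$$Z=\frac{\operatorname{div}_\theta\big(v\,p(\theta,y|\xi)\big)}{p(\theta,y|\xi)}=\frac{\operatorname{div}(vp)}{p}(\theta)+\frac{\epsilon^\top(\partial_\theta f)v}{\sigma}.$$

Then $\mathbb E[Z|y]=0$. The score $s$ differs from $\epsilon^\top\dot f/\sigma$ by a square-integrable function of $y$, so $\mathbb E[sZ]=m/\sigma^2$. For $\sigma\le1$ we have $\mathbb EZ^2\le c_v/\sigma^2$, with $c_v$ free of $\sigma$. Cauchy–Schwarz gives $G\ge m^2/(c_v\sigma^2)$. ∎

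### A.6 Proof of Theorem 6

The extreme eigenvalues $\mu_-\le\mu_+$ of $\Gamma A$ are the extremes of $w^\top Aw/w^\top\Gamma^{-1}w$. Choose $x$ to maximize $x^\top Gx/x^\top Hx$, and take $w=(x,\pm\Phi x)$.

The two denominators agree because $\Gamma$ is block-diagonal. By (9) and $G=\Phi^\top F\Phi$, the numerators are $x^\top Hx$ and $(1+4\lambda)x^\top Hx$. Hence $\mu_+/\mu_-\ge1+4\lambda$. The spectral radius of $\mathrm{Id}-\Gamma A$ is then at least

$$\frac{\mu_+-\mu_-}{\mu_++\mu_-}\ge1-\frac1{1+2\lambda}.\qquad∎$$

## B AN EXACTLY SOLVABLE REGRESSION

### B.1 The entries of Table 1

Put $\tau=1+\sigma^2$. The outcome has variances $\tau$ and covariance $\sin\xi$, so

$$I(\xi)=\tfrac12\log(\tau^2-\sin^2\xi)-2\log\sigma,\qquad H=\tau^{-2}.$$

Parameterize $S$ by its Cholesky factor. Then $\iota_\xi$ and each $\log w_\ell$ are quadratics in Gaussian variables, with smooth coefficients. All the gradient estimators and their derivatives are locally bounded by polynomials in those variables. This gives the domination conditions and stability. The other parts of Assumption B are standard for Gaussian regression.

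At $\xi=0$, direct differentiation gives

$$\psi=\frac{y_2(\theta_1-y_1/\tau)}{\tau},\qquad s=\frac{\epsilon_2\theta_1}{\sigma}-\frac{y_1y_2}{\tau^2}.$$

The two coordinates of the model are independent at this design. The residual $\theta_1-y_1/\tau$ has variance $\sigma^2/\tau$ and is independent of $y$. The term $y_1y_2/\tau^2$ is the conditional mean of $\epsilon_2\theta_1/\sigma$ given $y$. Therefore

$$V=C=\sigma^2/\tau^2,\qquad G=\sigma^{-2}-\tau^{-2}.$$

The Ao–Li gradient with one posterior sample is $\epsilon_2'(\theta_1-\theta_1')/\sigma$, which has variance $2/\tau$. With $M$ samples its variance is $V+(2/\tau-V)/M$.

The static-design gradient of Phillips et al. (2026, Theorem 1) reduces to $-\nabla_y\log p(y|\xi)^\top\partial_\xi y$. At $\xi=0$ this is $y_2\theta_1/\tau$, which has variance $1/\tau$.

Theorem 4 and Lemma 9 now give the table.

### B.2 Proof of Theorem 7

**Part 1.** Dropping the contrastive terms from $\bar w$ shows that ACE exceeds BA by at most $\log(L+1)$, as also noted by Brekelmans et al. (2022).

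Draw $\xi$ uniformly from $J$. The average BA bound is then a BA bound for the channel from $\theta$ to $y$ in which $\xi$ is unobserved. It is at most the mutual information $I_J$ of that channel.

Write $\operatorname{Ent}$ for differential entropy. Both outcomes have variance $\tau$, so $\operatorname{Ent}(y)\le\log(2\pi e\tau)$. Also

$$\operatorname{Ent}(y|\theta)=\tfrac12\log(2\pi e\sigma^2)+\operatorname{Ent}(y_2|\theta).$$

Given $\theta\neq0$, the map $\xi\mapsto\theta_1\sin\xi+\theta_2\cos\xi$ has at most two monotone pieces on $J$. Conditioning on the piece and on $\epsilon_2$, and changing variables, gives

$$\operatorname{Ent}(y_2|\theta)\ge\log|J|-\log2+\mathbb E\log|\theta_1\cos\xi-\theta_2\sin\xi|\ge\log(|J|/4).$$

The last step uses $\mathbb E\log|N(0,1)|\approx-0.635>-\log2$. Hence

$$I_J\le\log\frac{4\sqrt{2\pi e}\,\tau}{\sigma|J|}.$$

On $\Xi$ we have $I(\xi)\ge\log\big(\tau/(\sqrt2\sigma^2)\big)$. The average gap over $J$ is therefore at least

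$$\log\frac{|J|}{8\sqrt{\pi e}\,(L+1)\sigma},$$

and $8\sqrt{\pi e}<24$.

**Part 2.** Split $J$ into $L+1$ equal pieces with midpoints $\xi_j$. Let $q$ be the equal mixture of the posteriors at these midpoints. For $\xi$ in piece $j$, put $\rho=p(\theta|y,\xi)/p(\theta|y,\xi_j)$, so that $w_0\le(L+1)\rho$.

The contrastive weights have conditional mean one, and $\mathbb E[1/\rho]=1$. Two applications of Jensen's inequality give

$$\Delta\le\mathbb E\log\frac{w_0+L}{L+1}\le\mathbb E\log\rho+\mathbb E\log(1+1/\rho)\le\mathbb E\log\rho+\log2.$$

By the chain rule, $\mathbb E\log\rho$ is at most the KL divergence between the two joint laws. That divergence is at most $(\xi-\xi_j)^2/(2\sigma^2)\le1/8$. Hence $\Delta<1$.

**Part 3.** Stack the $T$ samples as the rows of matrices $\Theta$ and $Y$. Maximizing over $(W,S)$ leaves, up to a constant, $-\frac12\log\det$ of the residual Gram matrix from regressing $\Theta$ on $Y$.

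That determinant is the Gram determinant of $(Y,\Theta)$ divided by $\det(Y^\top Y)$. Column operations show that the numerator does not depend on $\xi$. Nor does the first column $Y_1$. So $\hat\xi_T$ maximizes the squared norm of the part of $Y_2$ orthogonal to $Y_1$.

The column $\Theta_1-Y_1/\tau$ is independent of $Y_1$, with entries of variance $\sigma^2/\tau$. That squared norm therefore equals $(T-1)\,a_\xi^\top\hat Q\,a_\xi$, where

$$a_\xi=(\sigma\tau^{-1/2}\sin\xi,\ \cos\xi,\ \sigma)$$

and $\hat Q$ is the second-moment matrix of $T-1$ independent $N(0,\mathrm{Id}_3)$ vectors.

Let $\varepsilon=\|\hat Q-\mathrm{Id}\|_F$ and $x=|\sin\hat\xi_T|$. Since $\sigma\le1$, at $\xi=\hat\xi_T$ we have

$$|a_\xi|^2-|a_0|^2\le-x^2/2,\qquad|a_\xi-a_0|\le\sigma x+x^2,\qquad|a_\xi+a_0|\le3.$$

Comparing $\hat\xi_T$ with $0$ gives $0\le-x^2/2+3\varepsilon(\sigma x+x^2)$. If $\varepsilon\le1/12$, it follows that $x\le12\sigma\varepsilon$, and so

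$$r(\hat\xi_T)=-\tfrac12\log(1-x^2/\tau^2)\le x^2\le144\,\sigma^2\varepsilon^2.$$

Finally, $\mathbb E\varepsilon^2=12/(T-1)$. By Markov's inequality, $\varepsilon^2\le12/(\beta(T-1))\le1/144$ with probability at least $1-\beta$. ∎

## C FUTURE WORK

Theorem 3 concerns exact maximization, and we have not proved an analogue for SGA with growing networks. Our attainment results also leave out boundary optima, outcomes without a smooth reparameterization, and fixed families that miss the posterior.

The step bounds do not apply to networks that take the design as input, or to preconditioners that couple the two blocks. It remains open whether such a method attains the constant in Theorem 1 after a number of steps that is uniform in the noise level, for general nonlinear models.
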